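# Either Fit or Prior Without Concavity: The Potentials for Which, Whatever the Operators, a Global Minimizer Solves a Linear System

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study objectives that apply a potential $\psi$ to the residuals of real linear data equations, and a potential $\varphi$ to the outputs of real scalar regularization operators. For strictly concave potentials, a minimizer is known to be determined by the data it fits exactly and the operators it annihilates. We find all pairs $(\psi,\varphi)$ for which this happens for all operators and data. The potentials are only assumed continuous, even, zero at the origin, and bounded away from zero outside each neighborhood of it.

Some global minimizer always has this form if and only if both potentials are superharmonic off the origin for a common fractional Laplacian of order in $(1,2]$. We give these potentials in closed form. Order $2$ is concavity, while lower orders admit potentials that are neither concave nor monotone. All global minimizers have this form if and only if, in addition, neither potential is linear near $0^+$. For local minimizers the exact condition is strict concavity of both potentials.

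**Keywords:** Exact data fitting, Fractional Laplacian, Global minimizers, Inverse problems, Non-convex regularization.

## 1 Introduction

An unknown $u\in\mathbb R^p$ is to be recovered from data $v\in\mathbb R^q$ by minimizing

$$\mathfrak F(u,v)=\sum_{i=1}^q\psi\big(\langle a_i,u\rangle-v[i]\big)+\beta\sum_{j=1}^r\varphi\big(\langle g_j,u\rangle\big).\tag{1}$$

The nonzero vectors $a_i$ and $g_j$ are the rows of real matrices $A$ and $G$. The parameter $\beta>0$ is arbitrary and fixed throughout. An *instance* is a choice of $p,q,r\ge1$ and of $A,G,v$ such that

**H1** $\ \ker A\cap\ker G=\{0\}$.

Our only standing assumption on the potentials $f=\psi$ and $f=\varphi$ is

**H2** $\ f:\mathbb R\to\mathbb R_+$ *is continuous and even,* $f(0)=0$*, and* $\inf_{|t|\ge\delta}f(t)>0$ *for all* $\delta>0$.

For $u\in\mathbb R^p$ put $\nu(u)=\{i:\langle a_i,u\rangle=v[i]\}$, $\sigma(u)=\{j:\langle g_j,u\rangle=0\}$ and

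$$K_u=\{w:\ \langle a_i,w\rangle=0\ \ \forall i\in\nu(u),\quad\langle g_j,w\rangle=0\ \ \forall j\in\sigma(u)\}.$$

We call $u$ a *vertex* if $K_u=\{0\}$, that is, if $u$ is the unique solution $w$ of

$$\langle a_i,w\rangle=v[i]\quad\forall i\in\nu(u),\qquad\langle g_j,w\rangle=0\quad\forall j\in\sigma(u).\tag{2}$$

An instance has finitely many vertices.

The main theorem of Nikolova [10, Theorem 2] asserts that local minimizers are vertices, under a rank condition. There the potentials are increasing and concave on $\mathbb R_+$, and $\mathcal C^2$ off zero with monotone second derivatives, at least one of which is negative. The case $\psi(t)=|t|$ was developed in [11]. Related results concern best approximation with exponents below one [8], facility location [7] and sparse solutions of linear systems [3]. All of them rely on concavity, and we know of no earlier description of the pairs $(\psi,\varphi)$ for which the conclusion holds.

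### 1.1 Motivation

*Example 1.* Let $f(t)=2\sqrt{|t|}+2-\sqrt{|t-1|}-\sqrt{|t+1|}$. This function increases on $[0,1]$ up to $4-\sqrt2$. On $(1,\infty)$ it is strictly convex and decreases to $2$.

For $z>1$, the function $f(u-z)+f(u+z)$ has a local minimum at $u=0$, which fits neither datum. This minimum is not global: its value exceeds $4$, whereas the value at $\pm z$ is below $3$. We shall see that for $\psi=\varphi=f$, every global minimizer of every instance is a vertex.

The example belongs to the following family. For $0<\theta\le1$ set

$$k_\theta(t,s)=2|t|^\theta+2|s|^\theta-|t-s|^\theta-|t+s|^\theta .$$

Let $\mathcal P_\theta$ be the set of nonzero functions

$$f(t)=c\,|t|^\theta+\int_{(0,\infty)}k_\theta(t,s)\,m(ds),\tag{3}$$

where $c\ge0$ and $m$ is a nonnegative measure with $\int\min(1,s)^\theta\,m(ds)<\infty$. Since $k_1(t,s)=2\min(|t|,|s|)$, the class $\mathcal P_1$ consists of the potentials that are concave on $\mathbb R_+$.

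Our main result, Theorem 1, is that under H2

> *every instance has a vertex among its global minimizers if and only if $\psi$ and $\varphi$ lie in a common class $\mathcal P_\theta$, $0<\theta\le1$.*

Thus the conclusion of [10] extends, for global minimizers, beyond concave potentials. Within H2 it cannot be extended further without restricting the operators or the data.

Several ideas come from potential theory. On a line, the property we study is a form of Frostman's maximum principle; see [6] for Riesz kernels and [1], [5] for other convolution kernels. That a maximum principle can produce a Markov generator is the theme of Hunt's theorem [4], which assumes the stronger complete maximum principle. Formula (3) is a Riesz decomposition, and $k_\theta$ is a symmetrized Green function of a stable process killed at the origin [12]. Obtaining an invariant ray of a cone from a fixed point theorem is also classical, see e.g. [2]. The statements we need are proved below.

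### 1.2 Notations

We write $\Delta_xh(t)=h(t+x)+h(t-x)-2h(t)$ and

$$L_\theta h(t)=\int_0^\infty\Delta_xh(t)\,\frac{dx}{x^{2+\theta}}\quad(-1<\theta<1),\qquad L_1h=h''.$$

Up to a positive factor, $L_\theta=-(-d^2/dt^2)^{(1+\theta)/2}$. We fix an even smooth probability density $\chi_1$ supported in $[-1,1]$, and put $\chi_\varepsilon=\varepsilon^{-1}\chi_1(\cdot/\varepsilon)$ and $h_\varepsilon=h*\chi_\varepsilon$. We also fix $\zeta\in\mathcal C_c^\infty(-1,1)$ with $0\le\zeta\le1$ and $\zeta=1$ near $0$. Constants $C$ may change from line to line.

### 1.3 Outline of the Paper

Section 2 treats functions of one variable. Global minimizers are the subject of Section 3, and local minimizers of Section 4. Section 5 deals with potentials of finite slope, perturbed powers and complex data.

## 2 Preliminaries

### 2.1 On a Line, the Minimum Is Reached at a Breakpoint

Let $-1<\theta<1$. If $\chi\in\mathcal C^2$ is supported in $[-\varepsilon,\varepsilon]$, with $|\chi|\le1$ and $|\chi''|\le\varepsilon^{-2}$, then

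$$\int_0^\infty|\Delta_x\chi(t)|\,\frac{dx}{x^{2+\theta}}\le C\,\varepsilon\,(\varepsilon+|t|)^{-2-\theta}.\tag{4}$$

For $|t|\le2\varepsilon$ this follows from $|\Delta_x\chi|\le\min(4,x^2/\varepsilon^2)$. For $|t|>2\varepsilon$, only those $x$ within $\varepsilon$ of $|t|$ contribute. This estimate justifies Fubini's theorem whenever $L_\theta$ acts on a test function below.

**Definition 1.** Let $-1<\theta\le1$. A continuous $h:\mathbb R\to\mathbb R_+$ is *$\theta$-superharmonic* on an open set $\Omega$ if

$$\int h\,L_\theta\chi\le0\qquad\text{for all }0\le\chi\in\mathcal C_c^\infty(\Omega).$$

For $\theta<1$ we also require $\int h(t)(1+|t|)^{-2-\theta}dt<\infty$.

For $\theta=1$ this means concavity on each component of $\Omega$. The notion is preserved by positive combinations and by affine changes of the variable.

Let $0<\theta<1$ and $E(t)=|t|^\theta$. Then $E$ is a positive multiple of $\int(1-\cos\xi t)|\xi|^{-1-\theta}d\xi$, and the Fourier symbol of $L_\theta$ is a negative multiple of $|\xi|^{1+\theta}$. Fourier inversion gives the classical identity

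$$\int E\,L_\theta\chi=\kappa\,\chi(0),\qquad\chi\in\mathcal C_c^\infty(\mathbb R),\tag{5}$$

with $\kappa=\kappa(\theta)>0$. In particular $E$ is $\theta$-superharmonic off $0$, and $L_\theta E(s)=0$ for $s\neq0$.

The first lemma is the usual touching argument for nonlocal operators.

**Lemma 1.** *Let $-1<\theta<1$ and let $h$ be $\theta$-superharmonic near $t_0$. If $h(t)-bt$ has a local minimum at $t_0$ for some $b\in\mathbb R$, then $\int_0^\infty\Delta_xh(t_0)\,x^{-2-\theta}dx\le0$.*

*Proof.* Fix a small $\delta>0$. For $\varepsilon<\delta$ we have $L_\theta h_\varepsilon=h*L_\theta\chi_\varepsilon\le0$ on $[t_0-2\delta,t_0+2\delta]$. Let $t_\varepsilon$ minimize $h_\varepsilon(t)-bt+(t-t_0)^2$ on this interval. By uniform convergence, $t_\varepsilon\to t_0$. For small $\varepsilon$ we therefore have $\Delta_xh_\varepsilon(t_\varepsilon)\ge-2x^2$ for all $x\le\delta$, whence

$$\int_\delta^\infty\Delta_xh_\varepsilon(t_\varepsilon)\,\frac{dx}{x^{2+\theta}}\le\frac{2\delta^{1-\theta}}{1-\theta}.$$

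Since $\Delta_xh_\varepsilon(t_\varepsilon)\ge-2h_\varepsilon(t_\varepsilon)$, Fatou's lemma gives the same bound with $\Delta_xh(t_0)$ in the integrand. This quantity is nonnegative for small $x$, so we may let $\delta\to0$ by monotone convergence. ∎

Up to an additive constant, the restriction of $\mathfrak F(\cdot,v)$ to a line has the form

$$h(t)=\sum_{k=1}^nc_k\,f_k\big(\lambda_k(t-z_k)\big),\qquad c_k>0,\quad\lambda_k>0,\quad n\ge1.\tag{6}$$

We call $Z=\{z_1,\dots,z_n\}$ its set of *breakpoints*.

**Lemma 2.** *Let $0<\theta\le1$. In (6), let each $f_k$ satisfy H2 and be $\theta$-superharmonic on $\mathbb R\setminus\{0\}$. Then $\inf_{\mathbb R}h=\min_Zh$. If $\theta<1$ and the infimum is reached outside $Z$, then $h$ is constant.*

*Proof.* The function $h$ is $\theta$-superharmonic off $Z$. If $\theta=1$, it is concave and nonnegative on each component of $\mathbb R\setminus Z$. Its infimum over a component is then its value at a finite endpoint.

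Let $\theta<1$. If $t_0\notin Z$ is a global minimizer, then $h(t_0\pm x)\ge h(t_0)$ for all $x$. Lemma 1 forces equality, so $h$ is constant.

For $\delta>0$, the function $h+\delta E(\cdot-z_1)$ satisfies the same hypotheses and is coercive. By what was just shown, it reaches its minimum on $Z$. Hence $h+\delta E(\cdot-z_1)\ge\min_Zh$ everywhere. Let $\delta\to0$. ∎

### 2.2 Superharmonic Potentials Have a Closed Form

For $0\le s\le t$, concavity and subadditivity of the power function give $0\le2t^\theta-(t-s)^\theta-(t+s)^\theta\le s^\theta$. By symmetry,

$$2\min(|t|,|s|)^\theta\le k_\theta(t,s)\le3\min(|t|,|s|)^\theta.\tag{7}$$

Consequently every $f\in\mathcal P_\theta$ satisfies

$$\frac{f(t)}{t^\theta}\ge\frac23\,\frac{f(t')}{t'^{\,\theta}},\qquad0<t\le t'.\tag{8}$$

**Proposition 1.** *Let $0<\theta\le1$. A function $f$ belongs to $\mathcal P_\theta$ if and only if it satisfies H2 and is $\theta$-superharmonic on $\mathbb R\setminus\{0\}$.*

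*Proof.* By (7), a function in $\mathcal P_\theta$ satisfies H2 and is $O(1+|t|^\theta)$. For $\theta=1$ it is concave on $\mathbb R_+$. Conversely, a potential that is concave on $\mathbb R_+$ is nondecreasing there, and equals $f'(\infty)t+\int\min(t,s)(-f'')(ds)$. This settles the case $\theta=1$.

Let $\theta<1$. If $f$ is given by (3), then (5) and Fubini's theorem yield

$$\int f\,L_\theta\chi=-\kappa\int\big(\chi(s)+\chi(-s)\big)\,m(ds),\qquad\chi\in\mathcal C_c^\infty(\mathbb R\setminus\{0\}).\tag{9}$$

So $f$ is $\theta$-superharmonic off $0$. We prove the converse in four steps.

*Step 1: smoothing.* Lemma 2, applied to $f(t-a)+f(t+b)$, gives $f(a+b)\le f(a)+f(b)$ for all real $a,b$. Hence $\omega(\varepsilon)=\max_{[0,\varepsilon]}f$ is a modulus of continuity of $f$ on $\mathbb R$. It follows that

$$|f_\varepsilon-f|\le\omega(\varepsilon),\qquad|f_\varepsilon'|\le C\omega(\varepsilon)/\varepsilon,\qquad|f_\varepsilon''|\le C\omega(\varepsilon)/\varepsilon^2.$$

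The even function $T_\varepsilon=L_\theta f_\varepsilon$ therefore satisfies

$$|T_\varepsilon|\le C\omega(\varepsilon)\,\varepsilon^{-1-\theta}\ \text{ on }\mathbb R,\qquad T_\varepsilon(s)\le0\ \text{ for }|s|>\varepsilon.\tag{10}$$

*Step 2: two identities.* For $t>0$, the function $\Delta_tE(s)$ is bounded by $2t^\theta$ and is $O(|s|^{\theta-2})$ at infinity. So it is integrable in $s$. Put

$$W(s)=\int_1^\infty\Delta_tE(s)\,\frac{dt}{t^{2+\theta}}.$$

Then $W$ is continuous and $W(0)=2$. For $s\ne0$, the relation $L_\theta E(s)=0$ gives a second formula,

$$W(s)=-\int_0^1\Delta_tE(s)\,\frac{dt}{t^{2+\theta}}.$$

Thus $W(s)=O(|s|^{\theta-2})$, and $W$ is integrable. The function $t\mapsto\Delta_tE(s)$ decreases from $0$ on $[0,|s|]$ and then increases to $+\infty$. It changes sign once, so one of the two formulas shows that $W(s)>0$.

For $h\in\mathcal C_c^\infty(\mathbb R)$ and $t,R>0$, identity (5) gives

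$$\int\Delta_tE(s)\,L_\theta h(s)\,ds=\kappa\,\Delta_th(0),\tag{11}$$

$$\int W(s/R)\,L_\theta h(s)\,ds=\kappa R\int_R^\infty\Delta_th(0)\,\frac{dt}{t^{2+\theta}}.\tag{12}$$

Both identities extend to $h=f_\varepsilon$ by dominated convergence. Indeed, the functions $f_\varepsilon\,\zeta(\cdot/n)$ have first and second derivatives bounded uniformly in $n$. Their images under $L_\theta$ thus converge to $T_\varepsilon$ pointwise and boundedly.

*Step 3: total mass.* Since $\Delta_tf_\varepsilon(0)\ge-2f_\varepsilon(0)$, relations (10) and (12) give

$$\int_{|s|>\varepsilon}W(s/R)\,|T_\varepsilon(s)|\,ds\le\int_{|s|\le\varepsilon}W(s/R)\,T_\varepsilon(s)\,ds+Cf_\varepsilon(0)R^{-\theta}.$$

Let $R\to\infty$. By Fatou's lemma, $T_\varepsilon$ is integrable and $\int T_\varepsilon\ge0$.

Now insert $\Delta_tE(s)=2t^\theta-k_\theta(t,s)$ in (11). By (7) and (10), $\int_{|s|\le\varepsilon}k_\theta(t,s)|T_\varepsilon(s)|\,ds\le C\omega(\varepsilon)$. Hence, for $t>0$,

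$$\kappa f(t)=t^\theta\int T_\varepsilon+\int_\varepsilon^\infty k_\theta(t,s)\,|T_\varepsilon(s)|\,ds+O(\omega(\varepsilon)).\tag{13}$$

*Step 4: the limit.* For $t>0$, the ratio $N(t,s)=k_\theta(t,s)/k_\theta(1,s)$ extends continuously to $s\in[0,\infty]$, with $N(t,0)=1$ and $N(t,\infty)=t^\theta$. So (13) reads

$$f(t)=\int N(t,s)\,\pi_\varepsilon(ds)+O(\omega(\varepsilon)),$$

where $\pi_\varepsilon$ is a nonnegative measure on $[0,\infty]$ independent of $t$. Taking $t=1$ shows that the masses are bounded. A weak limit point $\pi$, as $\varepsilon\to0$, satisfies $f(t)=\int N(t,s)\,\pi(ds)$ for all $t>0$. Since $f(0^+)=0$, we have $\pi(\{0\})=0$. This is (3), with $c=\pi(\{\infty\})$ and $m=\pi/k_\theta(1,\cdot)$ on $(0,\infty)$. ∎

**Lemma 3.** *In the setting of Lemma 2, suppose that $\theta<1$, or that no $f_k$ is linear on an interval $[0,\delta]$ with $\delta>0$. Then all global minimizers of $h$ lie in $Z$.*

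*Proof.* Suppose that $t_0\notin Z$ is a global minimizer.

If $\theta<1$, then $h$ is constant by Lemma 2. Say $z_1=\max Z$, and take $0\le\chi\in\mathcal C_c^\infty(z_1,\infty)$. Each term of $h$ contributes a nonpositive amount to $\int hL_\theta\chi=0$, so each contributes zero. By (9), the measure $m$ representing $f_1$ vanishes. Thus $f_1=c|t|^\theta$ with $c>0$, and $h$ is unbounded, a contradiction.

If $\theta=1$, then $h$ is concave, hence constant, on the component of $\mathbb R\setminus Z$ containing $t_0$. All its terms are concave there, so all are affine. Some $z_k$ is an endpoint of this component, and the corresponding $f_k$ is linear near $0^+$. This is again a contradiction. ∎

### 2.3 Every Line Problem Comes from an Instance

**Lemma 4.** *Let $\psi,\varphi$ satisfy H2. Let $h$ be as in (6) with $c_k=1$ and $f_k\in\{\psi,\beta\varphi\}$, repeated terms being allowed. There are an instance and points $u(t)$, $t\in\mathbb R$, such that:*

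1. *$\mathfrak F(u(t),v)=h(t)$, and $u(t)$ is a vertex if and only if $t\in Z$;*
2. *the least value of $\mathfrak F(\cdot,v)$ over the vertices is $\min_Zh$;*
3. *if $\psi,\varphi$ are nondecreasing on $\mathbb R_+$, then $\mathfrak F(\cdot,v)$ has a global minimizer.*

*Proof.* Take $u=(t,y_0,y_1,\dots,y_n)$ and

$$\mathfrak F(u,v)=\beta\varphi(y_0)+\sum_{k=1}^nf_k\big(\lambda_k(t-y_k)\big)+M\sum_{k=1}^n\psi(y_k-z_k).\tag{14}$$

The integer weight $M\ge1$ is obtained by repeating rows. This objective has the form (1) and satisfies H1. Claim 1 holds with $u(t)=(t,0,z_1,\dots,z_n)$.

At a vertex, $y_0=0$ and all of $t,y_1,\dots,y_n$ lie in $Z$. Indeed, if some of them shared a value outside $Z$, shifting all those with that value would preserve every equation in (2).

Choose $M$ so that $M\psi(z-z')>\max_Zh$ for all distinct $z,z'\in Z$. A vertex with some $y_k\ne z_k$ then has a value above $\max_Zh$. The other vertices are the points $u(t)$ with $t\in Z$. This proves claim 2.

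For nondecreasing potentials, setting $y_0=0$ and projecting the other coordinates onto $[\min Z,\max Z]$ does not increase (14). Claim 3 follows by compactness. ∎

## 3 Fidelity or Prior at Global Minimizers

### 3.1 Dilations Single Out One Exponent

The next proposition is the central step. Duality turns the absence of counterexamples into an operator for which both potentials are superharmonic. Because the rows of $A$ and $G$ can be rescaled, this operator can be chosen homogeneous.

**Proposition 2.** *Let $\psi,\varphi$ satisfy H2. Suppose that $\min_Zh\le h(0)$ for every $h$ as in Lemma 4. Then there is $\theta\in(0,1]$ such that both $\psi$ and $\varphi$ are $\theta$-superharmonic on $\mathbb R\setminus\{0\}$.*

*Proof.* Let $\mathcal F=\{\psi(\lambda\,\cdot),\ \beta\varphi(\lambda\,\cdot):\lambda>0\}$. For finite sets $\mathcal F_0\subset\mathcal F$ and $Z\subset\mathbb R$, and weights $c_{f,z}\ge0$, we have

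$$\min_{x\in Z}\ \sum_{f\in\mathcal F_0,\,z\in Z}c_{f,z}\big(f(z-x)-f(z)\big)\le0.\tag{15}$$

For integer weights this follows from the hypothesis. It extends to all weights by homogeneity and continuity.

For $f\in\mathcal F$ and a nonzero $0\le\chi\in\mathcal C_c^\infty(0,\infty)$, define

$$Q_{f,\chi}(x)=\frac{\int\chi\,\Delta_xf}{\min(1,x^2)}=\frac{\int f\,\Delta_x\chi}{\min(1,x^2)},\qquad0<x<\infty.$$

With $f_\infty=\liminf_{t\to\infty}f(t)\in(0,\infty]$, set

$$Q_{f,\chi}(0)=\int f\chi'',\qquad Q_{f,\chi}(\infty)=2\int\chi\,(f_\infty-f).$$

The function $Q_{f,\chi}$ is bounded below, continuous on $[0,\infty)$, and lower semicontinuous at $\infty$. Let $\mathcal M$ be the set of probability measures $\pi$ on $[0,\infty]$ such that

$$\int Q_{f,\chi}\,d\pi\le0\qquad\text{for all such }f,\chi.\tag{16}$$

Each constraint is weakly closed, so $\mathcal M$ is convex and weakly compact.

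*Step 1: $\mathcal M$ is nonempty.* By compactness, it suffices to meet finitely many constraints. They involve a finite set $\mathcal F_0$. Let

$$Z_n=\{j/n:\ j\in\mathbb Z,\ 0<|j|\le n^2\}.$$

By (15) and the minimax theorem for matrix games, there is a probability $\mu_n$ on $Z_n$ such that

$$\sum_x\mu_n(x)\big(f(z-x)-f(z)\big)\le0,\qquad f\in\mathcal F_0,\ z\in Z_n.$$

Adding the inequalities for $z$ and $-z$ gives $\sum_x\mu_n(x)\Delta_{|x|}f(z)\le0$.

Let $\pi_n$ be the probability proportional to $\sum_x\mu_n(x)\min(1,x^2)\,\delta_{|x|}$. It is well defined because $0\notin Z_n$. Multiply the last inequality by $\chi(z)/n$ and sum over $z$. Once $\operatorname{supp}\chi\subset(0,n)$, we obtain $\int Q^n d\pi_n\le0$, where, for positive $x\in\mathbb Z/n$,

$$Q^n(x)=\frac{\sum_{z\in\mathbb Z/n}\chi(z)\Delta_xf(z)}{n\min(1,x^2)}=\frac{\sum_{z\in\mathbb Z/n}f(z)\Delta_x\chi(z)}{n\min(1,x^2)}.$$

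These functions are bounded below uniformly in $n$: use the first expression for $x\ge1$ and the second for $x\le1$.

Let $x_n\in\mathbb Z/n$ be positive, with $x_n\to x\in[0,\infty]$. If $x<\infty$, the second expression is a Riemann sum of uniformly convergent continuous functions with a common compact support. Hence $Q^n(x_n)\to Q_{f,\chi}(x)$. If $x=\infty$, the first expression gives $\liminf Q^n(x_n)\ge Q_{f,\chi}(\infty)$.

Along a subsequence, $\pi_n$ converges weakly to some $\pi$. By Skorokhod's representation theorem, these measures are the laws of almost surely convergent random variables. Fatou's lemma then gives $\int Q_{f,\chi}\,d\pi\le0$ for the chosen constraints.

*Step 2: $\mathcal M$ contains a homogeneous measure.* For $\lambda>0$ let

$$w_\lambda(x)=\frac{\min(1,\lambda^2x^2)}{\min(1,x^2)},\qquad w_\lambda(0)=\lambda^2,\qquad w_\lambda(\infty)=1.$$

This is a positive continuous function on $[0,\infty]$. Let $S_\lambda\pi$ be the image of the measure $w_\lambda\pi$ under $x\mapsto\lambda x$. Then $S_\lambda S_{\lambda'}=S_{\lambda\lambda'}$, and $S_\lambda\pi$ is weakly continuous in $\lambda$ and in $\pi$. A change of variable gives

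$$Q_{f,\chi}(\lambda x)\,w_\lambda(x)=\lambda\,Q_{f(\lambda\cdot),\,\chi(\lambda\cdot)}(x),\qquad x\in[0,\infty].$$

The family $\mathcal F$ is invariant under dilations. So the maps $\hat S_\lambda\pi=S_\lambda\pi/(S_\lambda\pi)([0,\infty])$ form a group of continuous maps of $\mathcal M$ into itself.

By the Schauder–Tychonoff theorem, a continuous map of a nonempty compact convex subset of a locally convex space into itself has a fixed point. For $\lambda_j=\exp(2^{-j})$, the fixed point sets of $\hat S_{\lambda_j}$ are thus nonempty, compact and decreasing in $j$. A common point $\pi$ is fixed for a dense set of $\lambda$, hence for all $\lambda$.

Therefore $S_\lambda\pi=c(\lambda)\pi$ with $c$ positive, continuous and multiplicative. We may write $c(\lambda)=\lambda^{1+\theta}$ with $\theta\in\mathbb R$.

*Step 3: identification.* An atom of $\pi$ at $0$ forces $\theta=1$, and an atom at $\infty$ forces $\theta=-1$. On $(0,\infty)$, the measure $\mu=\pi/\min(1,x^2)$ satisfies

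$$\mu([x,\infty))=x^{-1-\theta}\mu([1,\infty)).$$

If $\mu\ne0$, finiteness of $\pi$ forces $-1<\theta<1$, and $\mu$ is a multiple of $x^{-2-\theta}dx$. So exactly one of the following holds.

- $\pi=\delta_\infty$. This contradicts (16) when $\chi$ is supported near $0$, where $f<f_\infty$.
- $\pi=\delta_0$. Then (16) says that $\psi$ and $\varphi$ are concave on $\mathbb R_+$, and the proof is complete.
- $\pi$ is proportional to $\min(1,x^2)\,x^{-2-\theta}dx$, with $-1<\theta<1$.

In the last case, (16) implies $\int_1^\infty\!\int\chi(t)f(t+x)\,dt\,x^{-2-\theta}dx<\infty$. This gives the integrability required in Definition 1. By Fubini's theorem, (16) becomes $\int fL_\theta\chi\le0$. By evenness, $\psi$ and $\varphi$ are $\theta$-superharmonic on $\mathbb R\setminus\{0\}$.

*Step 4: $\theta>0$.* Suppose $-1<\theta\le0$, and take any $0\le\chi\in\mathcal C_c^\infty(\mathbb R)$. The function $\chi-\chi\,\zeta(\cdot/\varepsilon)$ is nonnegative and vanishes near $0$. By (4), for $0<\varepsilon\le1$ and $\delta>0$,

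$$\int\psi\,L_\theta\chi\le\int\psi\,L_\theta\big(\chi\,\zeta(\cdot/\varepsilon)\big)\le C\int\frac{\varepsilon\,\psi(t)\,dt}{(\varepsilon+|t|)^{2+\theta}}\le C\varepsilon^{-\theta}\max_{[0,\delta]}\psi+C_\delta\,\varepsilon .$$

Here $\varepsilon^{-\theta}\le1$. Letting $\varepsilon\to0$ and then $\delta\to0$ shows that $\psi$ is $\theta$-superharmonic on all of $\mathbb R$. Lemma 1 at $t_0=0$ gives $\int_0^\infty\psi(x)x^{-2-\theta}dx\le0$, contradicting H2. ∎

### 3.2 When Global Minimizers Solve Linear Systems

**Theorem 1.** *Let $\psi,\varphi$ satisfy H2 and let $\beta>0$. The following are equivalent.*

*(i) For every instance, some vertex is a global minimizer of $\mathfrak F(\cdot,v)$.*

*(ii) For some $\theta\in(0,1]$, both $\psi$ and $\varphi$ are $\theta$-superharmonic on $\mathbb R\setminus\{0\}$.*

*(iii) For some $\theta\in(0,1]$, both $\psi$ and $\varphi$ belong to $\mathcal P_\theta$.*

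*If these conditions fail and $\psi,\varphi$ are nondecreasing on $\mathbb R_+$, then some instance has global minimizers, none of which is a vertex.*

*Proof.* Proposition 1 shows that (ii) and (iii) are equivalent, with the same $\theta$.

Assume (ii), and suppose $u$ is not a vertex. Choose $0\ne w\in K_u$. By H1, some rows of $A$ or $G$ are not orthogonal to $w$. None of these rows is indexed by $\nu(u)$ or $\sigma(u)$. Hence $\mathfrak F(u+tw,v)$ is a constant plus a function (6) with $0\notin Z$.

By Lemma 2, there is $z\in Z$ such that $u'=u+zw$ satisfies

$$\mathfrak F(u',v)\le\mathfrak F(u,v).\tag{17}$$

All equations (2) satisfied by $u$ hold at $u'$, together with a new one whose row is not orthogonal to $w$. Thus $K_{u'}\subsetneq K_u$. After at most $p$ such steps we reach a vertex without increasing the objective. The best of the finitely many vertices is therefore a global minimizer, which is (i).

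If (ii) fails, Proposition 2 provides $h$ with $h(0)<\min_Zh$. In the instance of Lemma 4, the point $u(0)$ is strictly better than every vertex, so (i) fails. The last assertion follows from claim 3 of that lemma. ∎

Note that existence of a minimizer is part of the conclusion. The coercivity assumed in [10, Lemma 1] is not needed.

**Theorem 2.** *Let $\psi,\varphi$ satisfy H2 and the equivalent conditions of Theorem 1. Every global minimizer of every instance is a vertex if and only if neither $\psi$ nor $\varphi$ is linear on an interval $[0,\delta]$, $\delta>0$. The latter condition is automatic when $\theta<1$.*

*Proof.* If neither potential is linear near $0^+$, Lemma 3 makes (17) strict. So a point that is not a vertex cannot be a global minimizer.

If $f\in\{\psi,\beta\varphi\}$ is linear on $[0,2z]$ with $z>0$, take $h(t)=f(t-z)+f(t+z)$. Then $h(0)=h(\pm z)$. By Lemma 4 and Theorem 1(i), $u(0)$ is a global minimizer, and it is not a vertex.

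For $\theta<1$, linearity near $0^+$ is excluded by (8). ∎

The potential of Example 1 is $k_{1/2}(\cdot,1)\in\mathcal P_{1/2}$, so the claim made there follows.

## 4 Local Minimizers Need Strict Concavity

The first part of the next theorem is the classical concavity argument behind [10] and [11], written without derivatives. The second part supplies its converse.

**Theorem 3.** *Let $\psi,\varphi$ satisfy H2.*

*(a) Let both be concave on $\mathbb R_+$, and let $\hat u$ be a local minimizer of an instance. If $\psi$ is strictly concave on $\mathbb R_+$, then $K_{\hat u}\subset\ker A$. If $\varphi$ is, then $K_{\hat u}\subset\ker G$.*

*(b) Every local minimizer of every instance is a vertex if and only if both potentials are strictly concave on $\mathbb R_+$. In that case all local minimizers are strict.*

*Proof.* (a) Let $w\in K_{\hat u}$. Near $t=0$, each term of $\mathfrak F(\hat u+tw,v)$ is concave in $t$, and their sum has a minimum at $0$. So the sum is constant near $0$, and each term is affine there. A term with a strictly concave potential must then have its row orthogonal to $w$.

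(b) Sufficiency follows from (a) and H1. The local minimizers are then finite in number. They are strict, because a nonstrict local minimizer is a limit of other local minimizers.

For necessity, let $f\in\{\psi,\beta\varphi\}$ fail to be strictly concave on $\mathbb R_+$. On some interval, $f$ minus its chord reaches its minimum at an interior point $z>0$. Hence $f(z+s)\ge f(z)+bs$ for some $b$ and all small $|s|$.

If $f=\psi$, the objective $\beta\varphi(y_0)+\psi(t-z)+\psi(t+z)$ has a local minimum at the origin, which is not a vertex.

It remains to treat $f=\beta\varphi$ with $\psi$ strictly concave. Then $\psi(s)\ge\psi(1)|s|$ for $|s|\le1$. Use (14) with $n=2$, $f_k=f$, $\lambda_k=1$, $z_1=-z$ and $z_2=z$. Near $u(0)$, writing $y_k=z_k+s_k$, we have

$$\mathfrak F(u,v)\ge2f(z)+b(s_2-s_1)+M\psi(1)\big(|s_1|+|s_2|\big).$$

If $M\psi(1)\ge|b|$, then $u(0)$ is a local minimizer, and it is not a vertex. ∎

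When only one potential is strictly concave, part (a) identifies $K_{\hat u}$ exactly. For instance, if $\psi$ is strictly concave, then $\hat u$ is a vertex precisely when no nonzero vector of $\ker A$ is orthogonal to all $g_j$, $j\in\sigma(\hat u)$. The condition $\operatorname{rank}A_\nu<\operatorname{rank}A$ used for this case in [10, Theorem 2], where $A_\nu$ collects the exactly fitted rows, does not suffice.

*Example 2.* Take

$$\mathfrak F(u,v)=\sqrt{|u[1]|}+\sqrt{|u[3]-2|}+\sqrt{|u[4]-3|}+\sum_{j=1}^3\big|u[j+1]-u[j]\big|$$

and $\hat u=(0,1,2,2)$. For small $w$, the bound $\sqrt{1-w[4]}\ge1-|w[3]|-|w[4]-w[3]|$ gives

$$\mathfrak F(\hat u+w,v)-\mathfrak F(\hat u,v)\ge\sqrt{|w[1]|}-|w[1]|+\sqrt{|w[3]|}-2|w[3]|\ge0.$$

So $\hat u$ is a local minimizer, with $\operatorname{rank}A_\nu=2<3=\operatorname{rank}A$. Yet $(0,1,0,0)\in K_{\hat u}$.

## 5 Three Special Cases

### 5.1 A Finite Slope Forces Concavity of Both Potentials

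**Corollary 1.** *Let $\psi,\varphi$ satisfy H2. Suppose that one of them satisfies $\liminf_{t\searrow0}f(t)/t<\infty$ or $\limsup_{t\to\infty}f(t)/t>0$. Then Theorem 1(i) holds if and only if both are concave on $\mathbb R_+$.*

*Proof.* By (8), such an $f$ lies in no class $\mathcal P_\theta$ with $\theta<1$. ∎

In particular, with $\ell_1$ data fitting and arbitrary operators, the concavity of the regularizer assumed in [11] is necessary even for global minimizers.

The exponent in Theorem 1 must really be shared. Each of $|t|$ and $k_{1/2}(t,1)$ satisfies (i) when paired with itself, but together they do not.

### 5.2 Powers Tolerate Rough Perturbations

For $0<\tau\le1$, let $\mathcal E_\tau$ be the space of even $\mathcal C^1$ functions $\eta$ supported in $\{1\le|t|\le2\}$ whose derivative is Hölder continuous of order $\tau$. Let $\|\cdot\|_\tau$ be the usual $\mathcal C^{1,\tau}$ norm.

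**Corollary 2.** *Let $0<\alpha<1$, and consider $\psi=|t|^\alpha+\eta_1$ and $\varphi=|t|^\alpha+\eta_2$ with $\eta_1,\eta_2\in\mathcal E_\tau$.*

*(a) If $\tau>\alpha$, there is $\varepsilon_0(\alpha,\tau)>0$ such that, whenever $\|\eta_1\|_\tau,\|\eta_2\|_\tau\le\varepsilon_0$, every instance has global minimizers and all of them are vertices.*

*(b) If $\tau\le\alpha$, there are $\eta_1=\eta_2$ of arbitrarily small norm for which some instance has global minimizers, none of which is a vertex.*

*Proof.* (a) Fix $\theta\in(\alpha,\tau)$. By (7), the integral $\int_0^\infty k_\theta(t,s)s^{\alpha-1-\theta}ds$ converges. By scaling it is a positive multiple of $|t|^\alpha$. So (9) gives $L_\theta|t|^\alpha=-c|t|^{\alpha-1-\theta}$ off $0$, with $c>0$.

For $\eta\in\mathcal E_\tau$ we have $|\Delta_x\eta|\le C\|\eta\|_\tau\min(1,x^{1+\tau})$. As in (4), this yields

$$|L_\theta\eta(t)|\le C\|\eta\|_\tau(1+|t|)^{-2-\theta}\le C\|\eta\|_\tau|t|^{\alpha-1-\theta}.$$

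For small $\|\eta\|_\tau$, the function $|t|^\alpha+\eta$ therefore satisfies H2 and is $\theta$-superharmonic off $0$. Apply Theorems 1 and 2.

(b) Fix $\eta\in\mathcal E_\alpha\subset\mathcal E_\tau$ equal to $|t-t_0|^{1+\alpha}$ near $t_0=3/2$. For small $\varepsilon>0$, the potential $f=|t|^\alpha+\varepsilon\eta$ is increasing on $\mathbb R_+$, and

$$f(t_0+s)\ge f(t_0)+f'(t_0)s+\tfrac\varepsilon2|s|^{1+\alpha}\qquad\text{for small }|s|.$$

Suppose $f\in\mathcal P_\theta$. Then $\theta<1$ because $f$ is not concave, and $\theta\ge\alpha$ by (8). Hence $\int_0^\infty\Delta_xf(t_0)x^{-2-\theta}dx=+\infty$, contradicting Lemma 1. The last assertion of Theorem 1 applies. ∎

*Example 3.* Let $\alpha<\tau<1$ and

$$f(t)=|t|^\alpha+\varepsilon\,n^{-1-\tau}\,\zeta(2|t|-3)\sin(n|t|).$$

The perturbation has norm at most $C\varepsilon$ for all $n\ge1$, while its second derivative is of order $\varepsilon n^{1-\tau}$. For small $\varepsilon$ and large $n$, the potential $f$ is smooth and increasing on $(0,\infty)$, but not concave. With $\psi=\varphi=f$, all global minimizers of all instances are vertices. By Theorem 3, some instance has a local minimizer that is not.

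### 5.3 Complex Data Behave Differently

For complex or multichannel residuals measured in the Euclidean norm, no nondecreasing potential has the analogue of property (i). It already fails for one unknown observed directly.

**Proposition 3.** *Let $f$ satisfy H2 and be nondecreasing on $\mathbb R_+$. There are $v_1,\dots,v_q\in\mathbb C$ such that no $v_j$ minimizes $x\mapsto\sum_if(|x-v_i|)$ over $\mathbb C$.*

*Proof.* Let $\chi(y)=\max(0,1-|y|^2)$, and define

$$P(x)=\int\chi(y)f(|x-y|)\,dy,\qquad M_s(x)=\int_{|y-x|\le s}\chi(y)\,dy.$$

As a convolution of radially nonincreasing functions, $M_s$ is radially nonincreasing. For $s,|x|\le1/2$, a direct computation gives $M_s(0)-M_s(x)=\pi s^2|x|^2$. Hence there is $c>0$ such that

$$P(x)-P(0)=\int_0^\infty\big(M_s(0)-M_s(x)\big)\,df(s)\ge c|x|^2,\qquad|x|\le1.$$

Define $P^\varepsilon$ like $P$, integrating only over the annulus $D=\{\varepsilon\le|y|\le1\}$. For $x\in D$,

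$$P^\varepsilon(x)-P^\varepsilon(0)\ge c|x|^2-\pi\varepsilon^2f(2|x|).$$

Choose $\delta\in(0,1)$ with $\pi f(2\delta)<c$, and then $\varepsilon<\delta$ with $\pi\varepsilon^2f(2)<c\delta^2$. The right side is then positive on the compact set $D$.

Finally, approximate the normalized measure $\chi\,dy$ on $D$ weakly by empirical measures of points $v_i\in D$. By equicontinuity, the corresponding averages of $f(|x-v_i|)$ converge uniformly for $|x|\le1$. Eventually $0$ is strictly better than every point of $D$. ∎

For power functions on finite complex sets, see also [9].

## 6 Concluding Notes

Under H2, and with all real operators allowed, the either-fit-or-prior property is now completely described. For local minimizers it is equivalent to strict concavity. For global minimizers, concavity is the endpoint $\theta=1$ of the scale of classes $\mathcal P_\theta$, and no pair outside this scale works. For a pair within it, the proof of Theorem 1 takes any point to a vertex by at most $p$ searches over breakpoints, without increasing the objective.

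The necessity statements use instances of unbounded size with freely scaled rows. For one given pair $(A,G)$, weaker conditions may suffice.
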